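# The Price of Source Privacy in Overflow-Free Network Utility Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**—Meng and Chen's barrier method for network utility maximization (NUM) aims at arbitrary accuracy without overflow, and it keeps individual rates out of the link messages. We determine how much accuracy is lost when this informal privacy is strengthened to $(\varepsilon,\delta)$-joint differential privacy, where $\varepsilon\le1$ and $\delta\le\varepsilon/8$. Consider $S$ sources, $L$ links and utilities $w_i\log s_i$ with $w_i\le1$, and put $K=\varepsilon^{-1}\log(\varepsilon/\delta)$. The least worst-case expected utility loss of a private mechanism that never overflows is
$$(1+o(1))\,S\log(1+LK/S).$$
This holds as $\varepsilon/\delta\to\infty$ in two regimes: when $S/(LK)\to\infty$, and when $\varepsilon\to0$, $S/K\to\infty$ and $S\ge L\log(\varepsilon/\delta)$. The barrier problem itself attains the bound if a trusted operator draws the barrier parameters at random and publishes only the resulting prices. For all concave nondecreasing utilities with $sU'(s)\le1$, we also give a distributed event triggered protocol with synchronous rounds. It never overflows, keeps its whole message history private, and has expected loss $O(L\varepsilon^{-1}\log(SL/\delta))$. This is optimal up to a constant factor when $\delta\le\varepsilon/S$ and $S/(LK)$ exceeds an absolute constant.

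## I. INTRODUCTION

In a NUM problem, sources share links of limited capacity and are coordinated by link prices [2]. Meng and Chen [1] give each link $j$ its own barrier parameter $\lambda_j$. The link broadcasts a scaled reciprocal of its spare capacity whenever an event occurs. The barrier keeps the rates feasible and contributes $\sum_j1/\lambda_j$ to the duality gap, which can be made arbitrarily small. Meng and Chen also point to a privacy benefit, because a link never forwards individual rates. Prices can nevertheless reveal a source's utility exactly (Remark 1). This paper asks how far the privacy property can be strengthened while overflow remains impossible.

The appropriate notion is joint differential privacy [3], [4], under which all other sources together learn little about any one source. Hsu, Huang, Roth and Wu [5] obtained it with a noisy dual gradient method. For packing problems, their loss and total constraint violation are $\tilde O(L^2/\varepsilon)$, as summarized in [6]. Huang and Zhu [6] obtained feasibility with high probability and loss $\alpha S$, provided that values and demands are at most one and every capacity is at least $\tilde O(\sqrt L/(\alpha\varepsilon))$. Chen and Chua [7] analyzed noisy dual mirror descent, which allows constraint violations. They also proved an $\Omega(L/\varepsilon)$ lower bound for mechanisms with feasible output.

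Muñoz Medina, Syed, Vassilvitskii and Vitercik [8] studied feasibility with probability one when the capacities, rather than the sources, are private. Their bounds involve a condition number of the constraint matrix and match up to a factor $O(\log L)$.

The contributions of this paper are:

- a lower bound for all private overflow-free mechanisms, which for large $S$ gains a factor $\log(\varepsilon/\delta)$ over the order $L/\varepsilon$ (Theorem 1);
- a proof that random barrier parameters match this bound for logarithmic utilities, including the leading constant, in the two regimes above (Theorem 2 and Corollary 1);
- an event triggered protocol with loss $O(L\varepsilon^{-1}\log(SL/\delta))$ for concave utilities with bounded willingness to pay (Theorem 3).

The upper bounds need no large capacities, no bound on demands or route lengths, and no condition number.

*Notation:* Logarithms are natural. Vector inequalities are componentwise, and $\preceq$ is the semidefinite order. Constants in $O(\cdot)$ are absolute. Throughout,
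$$S\ge2,\quad 0<\varepsilon\le1,\quad 0<\delta\le\varepsilon/8,\quad \Lambda=\log(\varepsilon/\delta),\quad K=\Lambda/\varepsilon .$$

## II. MATHEMATICAL BACKGROUND

The facts in this section are standard.

### A. Differential Privacy

*Definition 1 ([9]):* Two laws $P,P'$ are $(\varepsilon,\delta)$-*close* if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for every event $E$.

Closeness is preserved when the same function is applied to both outcomes. If $P$ and $P'$ are joined by a chain of $k$ close pairs, then
$$P(E)\le e^{\varepsilon k}P'(E)+\delta(e^{\varepsilon k}-1)/\varepsilon. \tag{1}$$

*Lemma 1:* Two experiments produce observations $m_t+\xi_t$ and $m_t'+\xi_t$, $t=1,\dots,T$. The $\xi_t$ are independent standard Gaussian vectors, and $m_t,m_t'$ are functions of the earlier observations. If $\ell\ge1$ and $\sum_t\|m_t-m_t'\|_2^2\le\varepsilon^2/(9\ell)$ on every history, then the two laws are $(\varepsilon,e^{-\ell})$-close.

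*Proof.* Put $d_t=m_t-m_t'$. In the first experiment, the log-likelihood ratio is $\sum_td_t^T\xi_t+\frac12\sum_t\|d_t\|_2^2$. It exceeds $\varepsilon$ only if the first sum exceeds $\varepsilon/2$. By the Chernoff bound, this has probability at most $e^{-9\ell/8}$. The other direction is symmetric. ■

### B. Two Sequential Inequalities

*Lemma 2 (mixture bound, cf. [10]):* Let $M(t)=\sum_{k\le t}\nu_k\xi_k$, where the $\xi_k$ are independent standard Gaussians and $\nu_k$ is determined by the past. Suppose that $V(t)=V_0+\sum_{k\le t}\nu_k^2\le V_1$ always, with $V_0>0$. Then
$$\Pr\{\exists t:\ M(t)^2\ge\ell V(t)\}\le\sqrt{V_1/V_0}\;e^{-\ell/2}.$$

This is the maximal inequality for the nonnegative martingale $\sqrt{V_0/V(t)}\exp\big(M(t)^2/(2V(t))\big)$.

*Lemma 3 (be the leader [11]):* If $a_t$ maximizes $f_1+\dots+f_t$ for each $t$, then $\sum_{t\le T}f_t(a_t)\ge\sum_{t\le T}f_t(a)$ for every $a$.

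## III. PROBLEM FORMULATION

The numbers $S,L$ and the capacities $c_j>0$ are public. Each source is either *idle*, with zero rate and zero utility, or *active*. An active source $i$ has a nonzero routing vector $r_i=(r_{ji})_j\in\mathbb R_+^L$ and a concave nondecreasing utility $U_i:(0,\infty)\to\mathbb R$, extended to $0$ by its limit. Routing vectors have entries in $\{0,1\}$ in [1], and our lower bound uses only such vectors.

The list of all source data is the *profile*. Its NUM problem is
$$\text{maximize}\ \sum_iU_i(s_i)\quad\text{subject to}\quad Rs\le c,\ \ s\ge0, \tag{2}$$
where $Rs=\sum_ir_is_i$ and sums run over active sources. Let $s^*$ be optimal. The *loss* of $s$ is $\sum_i[U_i(s_i^*)-U_i(s_i)]$.

The unit of utility is fixed by assuming
$$U_i(\theta s)\ge U_i(s)+\log\theta\qquad(0<\theta\le1,\ s>0). \tag{3}$$
For differentiable utilities, this says that the willingness to pay $sU_i'(s)$ is at most one. It holds for $w\log s$ with $0<w\le1$, which we call a *logarithmic* utility. It also holds for every concave nondecreasing utility with values in $[0,1]$.

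If $q>0$ and $v$ maximizes $U_i(v)-qv$ on $[0,\infty)$ or on an interval $[0,v_{\max}]$, then
$$qv\le1. \tag{4}$$
Indeed, comparison with $\theta v$ gives $qv(1-\theta)\le-\log\theta$, and we let $\theta\uparrow1$.

*Definition 2:* A *mechanism* maps a profile to random rates and, possibly, public messages. It is *safe* if its rates always satisfy the constraints in (2). It is *private* if the following holds whenever two profiles differ only in that source $i$ is idle in one of them: the two joint laws of the messages and the rates of all sources other than $i$ are $(\varepsilon,\delta)$-close.

Thus the links are trusted, while the other sources may collude and hear every broadcast. A change of route or utility amounts to two such steps.

*Remark 1:* Take one link and logarithmic utilities in the barrier problem of [1], with link parameter $\lambda$ and source parameters $\mu_i$. At the minimizer, the link state $\alpha=1/(\lambda(c-\sum_is_i))$ satisfies $\alpha s_i=w_i+1/\mu_i$. Hence
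$$\alpha c=1/\lambda+\sum_i(w_i+1/\mu_i).$$
If the barrier parameters are known, the other sources can compute $w_i$ from $\alpha$.

## IV. ACCURACY ANALYSIS FOR PRIVATE BARRIER ALGORITHMS

### A. A Lower Bound for All Mechanisms

A safe private mechanism must leave room for about $K$ absent sources on every link. The use of (1) to force slack follows [8]. Joint privacy adds a difficulty: the rates of newly activated sources are not constrained by (1), so the mechanism might starve exactly those sources. We prevent this by hiding them in a random subset.

*Theorem 1:* Let $0<\eta\le1/4$. Let $k\ge1$ be an integer with $\delta(e^{\varepsilon k}-1)\le\eta\varepsilon$, and suppose that $n=\lfloor(S-k)/L\rfloor\ge1$. For any capacities and any safe private mechanism, some profile with one-link routes and utilities $\log s$ has expected loss at least

(a) $(1-2\eta)L\,[\,n\log(1+k/n)-\varepsilon k-\log(1/\eta)\,]$;

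(b) $(1-2\eta)^2Lk$, provided that $n\ge C_\eta k$, where $C_\eta=3\eta^{-2}(2e/\eta)^{1/\eta}$.

*Proof.* Choose uniformly at random disjoint sets of sources $\mathcal S_1,\dots,\mathcal S_L$ of size $n$ and $\mathcal I$ of size $k$. The sources in $\mathcal S_j$ use only link $j$, and all other sources are idle. Choose the unit of rate on each link so that $c_j=n$. The loss is then $\sum_jX_j$, where
$$X_j=-\sum_{i\in\mathcal S_j}\log s_i\ge0 .$$

Fix $j$, and form a *crowded* profile by also activating $\mathcal I$ on link $j$, with utilities $\log s$. Let $P$ and $P'$ denote probabilities in the original and crowded experiments, including the random choice of sets. The variable $X_j$ involves no rate of a source in $\mathcal I$. Applying (1) for each choice of sets and averaging gives
$$P(X_j<x)\le e^{\varepsilon k}P'(X_j<x)+\eta .$$
It therefore suffices to find $x$ with
$$P'(X_j<x)\le\eta e^{-\varepsilon k}, \tag{5}$$
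since then $\mathbb EX_j\ge(1-2\eta)x$ for every $j$.

Under $P'$, condition on the crowded profile and on the output. This fixes the set $\mathcal B=\mathcal S_j\cup\mathcal I$ and its rates, and safety gives $\sum_{i\in\mathcal B}s_i\le n$. The set $\mathcal S_j$ is still a uniform $n$-subset of $\mathcal B$.

(a) By Maclaurin's inequality, the conditional mean of $e^{-X_j}=\prod_{i\in\mathcal S_j}s_i$ is at most $(n/(n+k))^n$. Markov's inequality gives $P'(X_j<x)\le e^x(1+k/n)^{-n}$. So (5) holds when $x$ is the bracket in (a).

(b) Take $x=(1-2\eta)k$, and call a source *short* if $s_i<1-\eta$. Write
$$X_j=\Big(n-\sum_{i\in\mathcal S_j}s_i\Big)+\sum_{i\in\mathcal S_j}(s_i-1-\log s_i).$$
The first term and all summands of the second are nonnegative, and a short source contributes at least $\eta^2/2$. Hence $X_j<x$ has two consequences.

First, $\mathcal B$ contains at most $k+2k/\eta^2\le3k/\eta^2$ short sources. Second, $\sum_{i\in\mathcal I}s_i<(1-2\eta)k$, so more than $\eta k$ members of $\mathcal I$ are short.

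The first condition is decided by the conditioning. When it holds, sample $\mathcal I$ in order and take a union bound over the positions of $\lceil\eta k\rceil$ short members. The second condition then has probability at most
$$2^k\Big(\frac{3k}{\eta^2n}\Big)^{\eta k}\le(\eta/e)^k\le\eta e^{-\varepsilon k}.$$
This proves (5). ■

*Remark 2:* Take $\eta=1/4$ and $k=\lfloor\varepsilon^{-1}\log(1+e^\Lambda/4)\rfloor$, which lies in $[K/4,K]$. Part (b) gives loss at least $LK/16$ whenever $S\ge(C_{1/4}+2)LK$. The proof of (b) also applies to the packing utilities $\min\{s,1\}$ with capacities $n$, because $X_j=\sum_{i\in\mathcal S_j}(1-s_i)^+<x$ has the same two consequences.

### B. Random Barrier Parameters

Let the utilities be logarithmic, and write $b_j=1/\lambda_j$. The utilities keep the rates positive, so we omit the source barriers of [1] and minimize
$$f(s)=-\sum_iw_i\log s_i-\sum_jb_j\log\big(c_j-(Rs)_j\big). \tag{6}$$
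The minimizer is unique and strictly feasible. It is characterized by
$$p_j=\frac{b_j}{c_j-(Rs)_j},\qquad s_i=\frac{w_i}{r_i^Tp}. \tag{7}$$

Choose $A\ge2$ such that
$$A-2\sqrt{A+1}-\log A-3\ge\Lambda. \tag{8}$$
One can take $A=\Lambda+O(\sqrt\Lambda)$. Let $\psi$ be the probability density on $[1,\infty)$ proportional to
$$e^{-|z-A|}/\min\{z,A\}.$$

The *random barrier mechanism* draws secret independent variables $z_j\sim\psi$ and sets $\lambda_j=\varepsilon/z_j$. A trusted operator minimizes (6) exactly and publishes $p$ alone. Each source then computes its own rate from (7).

The analysis uses a change of variables, as in objective perturbation [12]. The key point is that, at fixed prices, one source changes $b$ by its vector of payments to the links. These payments sum to at most one on every network.

*Theorem 2:* For logarithmic utilities, the random barrier mechanism is safe and private. Its expected loss is at most
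$$S\log\Big(1+\frac{L(A+1)}{\varepsilon S}\Big).$$

*Proof.* Safety is immediate.

*Step 1: Loss.* Suppose that some source is active, and put $W=\sum_iw_i\le S$. Equation (7) gives $p^Tc=W+\sum_jb_j$. By Jensen's inequality,
$$\sum_iw_i\log\frac{s_i^*}{s_i}\le W\log\frac{p^TRs^*}{W}\le W\log\Big(1+\frac{\sum_jb_j}{W}\Big)\le S\log\Big(1+\frac{\sum_jb_j}{S}\Big).$$
Given $z_j>A$, the mean of $z_j$ is $A+1$. So $\mathbb Eb_j\le(A+1)/\varepsilon$, and a second use of Jensen's inequality gives the bound.

*Step 2: The density of the prices.* For $p>0$, put $u_j=\log p_j$ and define
$$\pi_{ij}=\frac{w_ir_{ji}p_j}{r_i^Tp},\qquad \Phi_j(u)=p_jc_j-\sum_i\pi_{ij}.$$
The payment vector $\pi_i=(\pi_{ij})_j$ is nonnegative and sums to $w_i$. By (7), a vector $b>0$ produces the prices $p$ if and only if $\Phi(u)=b$. The Jacobian of $\Phi$ at this point is
$$J=\operatorname{diag}(b)+N,\qquad N=\sum_i\pi_i\pi_i^T/w_i\succeq0.$$
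Hence $\Phi$ is a diffeomorphism from $\{\Phi>0\}$ onto $(0,\infty)^L$. The density of $u$ is
$$F(u)=\det J\,\prod_j\varepsilon\psi(\varepsilon b_j),\qquad b=\Phi(u),$$
where all $\varepsilon b_j\ge1$, and it is zero elsewhere.

*Step 3: Adding a source.* Activate one more source, with routing vector $r$, weight $w$ and payment vector $\pi=\pi(u)$. From now on, $\pi_j$ denotes the $j$th entry of this vector. Use primes for the new profile. At the same point $u$,
$$b'=b-\pi,\qquad J'=\operatorname{diag}(b')+N+\pi\pi^T/w.$$

Suppose that all $\varepsilon b_j'\ge1$. The Cauchy–Schwarz inequality gives $\pi\pi^T/w\preceq\operatorname{diag}(\pi)$, so
$$\operatorname{diag}(b')+N\preceq J'\preceq J.$$
Expansion in principal minors of $N$ shows that $\det(\operatorname{diag}(b)+N)/\prod_jb_j$ is nonincreasing in each $b_j$. Therefore
$$\prod_j\frac{b_j'}{b_j}\le\frac{\det J'}{\det J}\le1.$$
On $[1,\infty)$, the function $e^z\psi(z)$ is nondecreasing and $ze^{-z}\psi(z)$ is nonincreasing. Since $\sum_j\pi_j\le1$, it follows that
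$$e^{-\varepsilon}\le F'(u)/F(u)\le e^\varepsilon .$$

At all other points, $F'(u)=0$. It remains to show that, under the profile without the new source,
$$\Pr\{\exists j:\ z_j<1+\varepsilon\pi_j\}\le\delta. \tag{9}$$

*Step 4: The boundary event.* Regard $u$, and hence $\pi$, as a function of $z\in[1,\infty)^L$. We have $\partial u/\partial z=J^{-1}/\varepsilon$ and $0\preceq J^{-1}/\varepsilon\preceq\operatorname{diag}(z)^{-1}$. Thus
$$\frac{\partial u_j}{\partial z_j}\ge0,\qquad\Big|\frac{\partial u_k}{\partial z_j}\Big|\le\frac1{\sqrt{z_jz_k}}\le\frac1{\sqrt{z_j}} .$$
If the new source does not use link $j$, then $\pi_j=0$. Otherwise $\log\pi_j=\text{const}+u_j-\log(r^Tp)$. The derivative of $\log(r^Tp)$ is a convex combination of the derivatives of the $u_k$. Hence $\partial\log\pi_j/\partial z_j\ge-z_j^{-1/2}$.

Fix all coordinates except $z_j$, and let $m$ be the minimum of $\pi_j$ over $z_j\in[A,A+1]$. Integration gives $\pi_j\le e^{2\sqrt{A+1}}m$ for $z_j\in[1,2]$. The event $z_j<1+\varepsilon\pi_j$ forces $z_j<2$, and $\psi\le\psi(2)$ on $[1,2]$. So its conditional probability is at most $\varepsilon\psi(2)e^{2\sqrt{A+1}}m$.

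The conditional mean of $\pi_j$ is at least $\psi(A+1)m$, and $\psi(2)/\psi(A+1)\le Ae^{3-A}$. By (8),
$$\Pr\{z_j<1+\varepsilon\pi_j\}\le\varepsilon Ae^{3-A+2\sqrt{A+1}}\,\mathbb E\pi_j\le\delta\,\mathbb E\pi_j .$$
Summing over $j$ proves (9).

The two laws of $p$ are therefore $(\varepsilon,\delta)$-close. Every other source's rate is a function of $p$ and its own data, so the mechanism is private. This last step is the billboard argument of [4]. ■

### C. The Sharp Law

*Corollary 1:* Let $\mathcal R$ be the infimum, over safe private mechanisms, of the worst expected loss over profiles with logarithmic utilities. Suppose that $\Lambda\to\infty$ and that either

(i) $S/(LK)\to\infty$, or

(ii) $\varepsilon\to0$, $S/K\to\infty$ and $S\ge L\Lambda$.

Then, uniformly in the capacities,
$$\mathcal R=(1+o(1))\,S\log(1+LK/S).$$

*Proof.* The function $(x,y)\mapsto x\log(1+y/x)$ is increasing in both arguments and homogeneous of degree one. Relative errors $o(1)$ in its arguments therefore cause a relative error $o(1)$ in its value. Theorem 2 with $A\sim\Lambda$ gives the upper bound.

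For the lower bound, fix $\eta$ and put $k=\lfloor\varepsilon^{-1}\log(1+\eta e^\Lambda)\rfloor$. In both cases, $k\sim K$ and $n\sim S/L$.

In case (i), $S\log(1+LK/S)\sim LK$, and Theorem 1(b) eventually applies. In case (ii),
$$n\log(1+k/n)\ge(1-o(1))\Lambda\log(1+1/\varepsilon).$$
The correction $\varepsilon k+\log(1/\eta)\sim\Lambda$ in Theorem 1(a) is thus negligible. Finally, let $\eta\to0$. ■

*Remark 3:* In regime (i), the barrier gap $\sum_j1/\lambda_j$ with $1/\lambda_j\approx K$ is asymptotically the least worst-case loss of any safe private method, whatever its computation and communication.

## V. A PRIVATE EVENT TRIGGERED NUM ALGORITHM

Theorem 2 protects the final prices, but not the messages that would be used to compute them. We now protect all messages and their timing, for every utility satisfying (3). Rounds are synchronous. As in [1], each link can measure its own load. Sources send no messages.

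Each link releases its capacity gradually and charges the reciprocal of a noisy, cautious estimate of the unused part. Without noise, margin or trigger, this is essentially follow-the-regularized-leader with a logarithmic barrier [13], applied to the dual problem. The noise is inversely proportional to the price, so its size is calibrated to payments rather than to demands.

Rescale each constraint so that $c_j=1$. Set
$$\ell=20\log\frac{SL}\delta,\quad\sigma=\frac{6\sqrt\ell}\varepsilon,\quad T=\lceil S^4\ell^2\rceil,\quad\theta=\frac1{1+4/S},\quad\rho=\min\Big\{\frac12,\frac{L\ell}{\varepsilon S}\Big\}.$$
Put $Y_0=1/(2\varepsilon S)$. Let $h(Y)=1/(\varepsilon\tilde Y)$, where $\tilde Y$ is the point of $[Y_0,1/\varepsilon]$ nearest to $Y$. Thus $h$ is nonincreasing and $1\le h\le2S$. A bar denotes a running average, as in $\bar p(t)=t^{-1}\sum_{k\le t}p(k)$.

**Algorithm 1: Source $i$'s Update**

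1) Start at rate $\theta m_i/S^2$, where $m_i=1/\max_jr_{ji}$.

2) In round $t=1,\dots,T$, compute $q_i(t)=r_i^Tp(t)$. Let $v_i(t)$ be the least maximizer of $U_i(v)-q_i(t)v$ on $[0,1/\bar q_i(t)]$.

3) Increase the rate by $\theta v_i(t)/T$.

4) After a stop signal from a link on the route, use $v_i(t)=0$ in all later rounds.

**Algorithm 2: Link $j$'s Update** (index $j$ omitted)

1) Start with $p(1)=2S$, $Y(0)=Y_0$ and $V(0)=1/(\ell S^2)$. The *margin* is $B(t)=\sqrt{\ell V(t)}$, and $\Delta B(t)=B(t)-B(t-1)$.

2) In round $t$, read $y(t)=\sum_ir_{ji}v_i(t)$ from the increase in load, and put $g(t)=1-y(t)$. Draw an independent standard Gaussian $\xi(t)$ and set
$$\nu(t)=\frac{\sigma}{\sqrt T\,(p(t)+\bar p(t))},\qquad V(t)=V(t-1)+\nu(t)^2,$$
$$Y(t)=Y(t-1)+g(t)/T+\nu(t)\xi(t)-\Delta B(t).$$

3) If $|h(Y(t))-p(t)|>\rho p(t)$, broadcast $p(t+1)=h(Y(t))$. Otherwise keep $p(t+1)=p(t)$.

4) The first time that the load exceeds $\theta(1+3/S)$, send a stop signal.

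*Theorem 3:* For concave nondecreasing utilities satisfying (3), Algorithms 1 and 2 never overflow a link. The whole history of broadcasts and rates is private in the sense of Definition 2. The final rates have expected loss $O(L\ell/\varepsilon)$, and the expected total number of broadcasts is $O(L\ell/\rho^2)$.

*Proof.* By (4) and the definition of $v_i(t)$,
$$q_i(t)v_i(t)\le1,\qquad\bar q_i(t)v_i(t)\le1,\qquad\sum_jp_j(t)y_j(t)\le S. \tag{10}$$
In particular, $y_j(t)\le S$. The initial load of a link is at most $\theta/S$, and each round adds at most $\theta S/T\le\theta/S$. The stop rule therefore keeps every load at most $\theta(1+4/S)=1$.

Until Step 7, we analyze the *ideal run*, which uses the same noise but has no stop rule. For a fixed link, write $h_t=h(Y(t-1))$. The trigger ensures $|h_t-p(t)|\le\rho p(t)$, so $h_t\le2p(t)$. Together with (10), this gives
$$Y(t-1)\le Y_0\ \Longrightarrow\ h_t=2S,\quad p(t)\ge S,\quad g(t)\ge0. \tag{11}$$

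*Step 1: Stops are rare.* Put $M(t)=\sum_{k\le t}\nu(k)\xi(k)$ and $Z=SL/\delta\ge16$. Since $V(T)\le\sigma^2$, Lemma 2 shows that $|M(t)|<B(t)$ for all links and rounds, except with probability
$$\beta\le6LS\ell e^{-\ell/2}/\varepsilon\le Z^{-7}.$$
Assume that these inequalities hold, and put $G(t)=\sum_{k\le t}g(k)/T$. Then
$$Y(t)-Y_0=G(t)+M(t)-B(t)+1/S.$$
If $Y(t-1)>Y_0$, then $G(t-1)>-1/S$, and so $G(t)\ge-2/S$. Otherwise $G(t)\ge G(t-1)$ by (11). By induction, $G(t)\ge-2/S$ for all $t$.

The load is thus at most $\theta(1/S+t/T-G(t))\le\theta(1+3/S)$. Hence the real and ideal runs coincide with probability at least $1-\beta$.

*Step 2: Privacy.* Consider the observations $g_j(t)/(T\nu_j(t))+\xi_j(t)$. Those from rounds before $t$ determine all prices up to $p(t)$, as well as $\nu(t)$. Together with a source's own data, they determine its response in round $t$.

On a fixed history, activating source $i$ changes the mean of observation $j$ by
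$$\frac{r_{ji}v_i(t)\,(p_j(t)+\bar p_j(t))}{\sigma\sqrt T}$$
in absolute value. By (10), these changes sum over $j$ to at most $2/(\sigma\sqrt T)$. Their squares, summed over all links and rounds, total at most $4/\sigma^2=\varepsilon^2/(9\ell)$. By Lemma 1, the ideal run is private with parameters $(\varepsilon,e^{-\ell})$.

*Step 3: Reduction to the links.* Define
$$\Gamma=\frac1T\sum_{t}\sum_jp_j(t)g_j(t).$$
By (10), $\Gamma\ge-S$.

By (4), every maximizer of $U_i(v)-\bar q_i(t)v$ over $v\ge0$ lies in the interval allowed in Algorithm 1. So in round $t$, the choice $v_i(t)$ earns at least as much as the leader in Lemma 3. Consequently
$$\sum_t\big[U_i(v_i(t))-q_i(t)v_i(t)\big]\ge\sum_t\big[U_i(s_i^*)-q_i(t)s_i^*\big].$$
Sum over $i$, and use concavity and $Rs^*\le c$. This shows that the averaged vector $\bar v(T)$ has loss at most $\Gamma$. The final rates are at least $\theta\bar v(T)$. By (3), their loss is at most $\Gamma-S\log\theta\le\Gamma+4$.

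*Step 4: The cost of the margin.* Consider the $\lceil t/2\rceil$ indices $k$ with $t/2<k\le t$. Each has $\bar p(k)\le2\bar p(t)$, and the mean of $p(k)$ over them is at most $2\bar p(t)$. So the mean of $1/\nu(k)$ over them is at most $4/\nu(t)$.

Jensen's inequality gives $V(t)\ge t\nu(t)^2/32$. Hence
$$\Delta B(t)\le\sqrt\ell\,\nu(t)^2/\sqrt{V(t)}\le6\nu(t)\sqrt{\ell/t}.$$
Since $p(t)\nu(t)\le\sigma/\sqrt T$, we obtain
$$p(t)\Delta B(t)\le\frac{36\ell}{\varepsilon\sqrt{tT}},\qquad\sum_tp(t)\Delta B(t)\le\frac{72\ell}\varepsilon. \tag{12}$$

*Step 5: Bounding $\mathbb E\Gamma$.* Put $\Delta_t=Y(t)-Y(t-1)$ and $D_t=\varepsilon h_t\Delta_t$. From $|g(t)|\le S$, $T\ge S^4$ and (12),
$$|D_t|\le\big(2+12\sqrt\ell\,|\xi(t)|+72\ell/\sqrt t\big)/\sqrt T .$$
Taking Gaussian moments and using $T\ge S^4\ell^2$ gives
$$\sum_t\mathbb E\big[D_t^2(1+2S|D_t|)\big]=O(\ell),\qquad\mathbb E\max_t|D_t|\le\Big(\sum_t\mathbb ED_t^4\Big)^{1/4}=O(\ell/S). \tag{13}$$

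Let $H(Y)=\int_{Y_0}^Yh(x)\,dx$. The function $1/h$ is $\varepsilon$-Lipschitz. So for $x$ between $Y(t-1)$ and $Y(t)$, we have $|h(x)-h_t|\le h(x)|D_t|$. Since $1\le h\le2S$, this also gives $h(x)\le h_t(1+2S|D_t|)$. Therefore
$$h_t\Delta_t\le H(Y(t))-H(Y(t-1))+D_t^2(1+2S|D_t|)/\varepsilon. \tag{14}$$

Next, $H(Y)\le\varepsilon^{-1}\log(2S)+(Y-Y_0)^+$ and $Y(T)-Y_0\le1+M(T)$. As $\mathbb E|M(T)|\le\sigma$, we have $\mathbb EH(Y(T))\le O(\ell/\varepsilon)$. The terms $h_t\nu(t)\xi(t)$ have mean zero. Summing (14) and using (12) and (13), we get
$$\mathbb E\sum_th_tg(t)/T\le O(\ell/\varepsilon).$$

Finally, $|g|\le g+2y$, so $pg\le h_tg+\rho(pg+2py)$ in each round. Sum over links and rounds and apply (10):
$$(1-\rho)\,\mathbb E\Gamma\le O(L\ell/\varepsilon)+2\rho S=O(L\ell/\varepsilon). \tag{15}$$

*Step 6: Counting broadcasts.* Split the rounds of a link into stretches at its broadcasts. On a stretch from state $Y'$ to state $Y''$, the price is the constant $p=h(Y')$, and
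$$p(Y''-Y')-H(Y'')+H(Y')=\int_{Y'}^{Y''}(p-h(x))\,dx\ge0.$$
If the stretch ends in a broadcast, $|p-h(x)|$ rises from $0$ past $\rho p$. Until it reaches $\rho p$, its slope is at most $\varepsilon h(x)^2\le4\varepsilon p^2$. The integral is then at least $\rho^2/(8\varepsilon)$. So the number $n_j$ of broadcasts of this link satisfies
$$\frac{\rho^2n_j}{8\varepsilon}\le\sum_tp(t)\Delta_t-H(Y(T)). \tag{16}$$

The expectations of the sums in (16), added over all links, are at most $\mathbb E\Gamma$. The term $-H(Y(T))$ is positive only if $Y(T)<Y_0$, and it then equals $2S(Y_0-Y(T))$. In that case, let $t_0\ge0$ be the last time with $Y(t_0)\ge Y_0$. Applying (11) to all rounds after $t_0+1$ gives
$$-H(Y(T))\le\frac{2S}\varepsilon\max_t|D_t|+\sum_th_t\Delta B(t)+2\max_t\Big|\sum_{k\le t}h_k\nu(k)\xi(k)\Big|.$$
The first two terms have mean $O(\ell/\varepsilon)$ by (13) and (12). The third has mean at most $8\sigma$ by Doob's inequality. With (15), this yields $\mathbb E\sum_jn_j=O(L\ell/\rho^2)$.

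*Step 7: The real run.* By Steps 1 and 2, the real run is private with second parameter $e^{-\ell}+(1+e^\varepsilon)\beta\le\delta$.

Its rates always satisfy $s_i\ge\theta m_i/S^2$, while $s_i^*\le m_i$. By (3), its loss never exceeds $S\log(3S^2)$. Using Step 3 and $\Gamma\ge-S$, its expected loss is at most
$$\mathbb E\Gamma+4+\beta\big(S+S\log(3S^2)\big)=O(L\ell/\varepsilon).$$
The exceptional event adds at most $\beta L(T+1)=O(1)$ expected broadcasts. ■

*Remark 4:* Suppose that $\delta\le\varepsilon/S$ and $S\ge(C_{1/4}+2)LK$. Then $L/\varepsilon\le S$, so $\log(SL/\delta)\le3\Lambda$. By Remark 2, the loss in Theorem 3 is optimal up to a constant factor. In this range, a central operator gains at most a constant factor over links that see only their own loads.

*Remark 5:* The utilities $U_i(s)=a_i\min\{s,1\}$ with $a_i\in[0,1]$ give fractional packing with one bundle per agent. For demands at most one and capacities $c$, the bound of [6] is $\tilde O(S\sqrt L/(\varepsilon c))$. Up to logarithmic factors, Theorem 3 is stronger for $c<S/\sqrt L$, and [6] is stronger for larger $c$.

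## VI. NUMERICAL EXAMPLE

We evaluate the explicit bounds for $S=10^6$, $L=100$, $\varepsilon=0.1$ and $\delta=10^{-9}$.

In Theorem 1(a), take $\eta=0.05$ and $k=154$, so that $n=9998$. Every safe private mechanism then has expected loss at least $1.2\times10^4$ on some profile.

The value $A=38$ satisfies (8). By Theorem 2, random barrier parameters give expected loss at most $3.9\times10^4$ on every profile with logarithmic utilities.

The optimal worst-case loss per source thus lies between $0.012$ and $0.039$. The asymptotic formula of Corollary 1 gives about $0.018$.

## VII. CONCLUSION

Arbitrary accuracy, absence of overflow and joint differential privacy cannot hold together. For logarithmic utilities, in the regimes of Corollary 1, the least worst-case loss is asymptotically $S\log(1+LK/S)$, and it is attained by randomizing the link barrier parameters of [1]. For utilities satisfying (3), an event triggered protocol protects every message and has loss of optimal order in the range of Remark 4.

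We have not determined the leading constant outside the stated regimes, nor whether a distributed protocol can attain it. The numbers of rounds and broadcasts in Theorem 3 are not claimed to be optimal.
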